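# The Price of Calibrating an AI Judge: An Exact Two-Thirds Law for Pilot-Conditional Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI judge of unknown accuracy can be calibrated on a pilot sample and then used, with selective human review, to test a population proportion. We determine the asymptotic cost of doing so in the model of Ham, Zhao, Jasin and Yang (2026), which has two simple hypotheses, finitely many AI reports of positive probability, and a pilot drawn from the population under test. As in that work, the test must meet its error targets conditionally on the pilot, except with probability $\delta$. Let the error targets be fixed powers of $e^{-L}$. When $\delta\le L^{-1/3}$ and $\log(1/\delta)=o(L)$, the least expected cost under each hypothesis is

$$\phi L+(\kappa+o(1))\,L^{2/3}\log^{1/3}(1/\delta).$$

Both constants are explicit, and $\kappa>0$ exactly when the AI lowers the first-order cost. The lower bound holds at every instance and for every adaptive pilot, and one procedure attains it at all instances. The exponent in the $1+\widetilde O(L^{-1/3})$ cost ratio of Ham et al. therefore cannot be improved in general. On some instances, however, a pilot beats their known-accuracy benchmark, by a factor whose supremum is two. We also find the exact first-order cost when $\log(1/\delta)$ is proportional to $L$.

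## 1. Introduction

Suppose an auditor must decide whether the defect rate of a system is $p_0$ or $p_1$. Experts label items correctly but are expensive. An AI judge is cheap, but its reports can be converted into evidence only through its error rates. If these rates are unknown, the auditor must pay to measure them, and pay again for a safety margin against the measurement error that remains.

Ham et al. (2026) formalize this problem. For a judge of known accuracy, they derive a cost lower bound $\mathrm{LB}=\Theta(L)$, where $e^{-L}$ is the smaller error target, and match it to first order with a policy called SCALE. For an unknown judge, they run a guarded version of SCALE after a pilot of about $L^{2/3}\log^2L$ paired AI–human evaluations. The test is valid conditionally on the pilot, outside an event of polynomially small probability $\delta$. Its total cost is at most $\mathrm{LB}+O(L^{2/3}\log^2L)$ (their Corollary 4 and its proof).

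They give no lower bound for the unknown-judge problem. The exponent $2/3$ could thus be an artifact of the plug-in method, of its guards, or of pairing every pilot item. We ask: *how much must any procedure pay for this guarantee?*

**Contributions and main results.** Throughout, the two logarithmic error targets have a fixed ratio. The first three contributions assume $\delta\le L^{-1/3}$ and $\log(1/\delta)=o(L)$, which covers the choice made by Ham et al.

Our first contribution is a lower bound with an explicit constant (Theorem 1). Under hypothesis $h$ and judge $f$, every procedure has expected cost at least

$$\phi_h(f)L+(\kappa_h(f)-o(1))\,L^{2/3}\log^{1/3}(1/\delta).$$

The pilot may choose its queries and its stopping time adaptively. No uniqueness or nondegeneracy condition is imposed on the optimal mix of queries.

Our second contribution is a procedure that knows neither $h$ nor $f$, is valid at every finite $L$, and attains this bound (Theorems 2 and 3). It spends almost all of its pilot budget on one scalar, the bias of the likelihood ratio that it is about to use.

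Our third contribution concerns the benchmark. A pilot reveals the likely hypothesis before the main pool is bought, so $\mathrm{LB}$ is not a lower bound for procedures with a pilot. It can be undercut at first order by a factor arbitrarily close to two, and by no more (Proposition 1 and Corollary 1).

Finally, Theorem 4 gives the exact first-order cost when $\delta=e^{-\zeta L}$. If the AI is useful, this cost exceeds $\phi_h(f)L$ by a constant factor for every $\zeta>0$. Calibration is free to first order only when the pilot may fail far more often than the test.

**Relation to existing approaches.** We use three classical tools: change of measure (Chernoff 1959, Kaufmann et al. 2016), the duality of $c$-optimal design (Elfving 1952, Sagnol 2011), and the method of types (Hoeffding 1965). The model, the pool-size floor, the transcript decomposition and the idea of a guarded plug-in test with a human fallback come from Ham et al.

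**Organization of the paper.** Section 2 discusses earlier work, and Section 3 sets out the model. Sections 4 and 5 present the lower bound and the matching procedure. Section 6 treats exponentially small $\delta$, and Section 7 concludes. Proofs are in the e-companion.

## 2. Literature Review

### 2.1. Validity Conditional on Calibration Data

Guarantees that hold with high probability over a calibration sample are standard in Neyman–Pearson classification (Rigollet and Tong 2011), conformal prediction (Vovk 2012) and control charts (Gandy and Kvaløy 2013). Theorem 5 of Ham et al. is of this kind. We take the guarantee as given and minimize the combined cost of calibration and testing.

### 2.2. Testing with Estimated Distributions

Gutman (1989) and Haghifam et al. (2021) study error exponents when the hypotheses are described by training samples. Hsu and Shekhar (2026) bound the training size needed for classifier-based sequential tests. The closest in mechanism is Boroumand and Guillén i Fàbregas (2022), who show that a mismatched likelihood-ratio test loses error exponent in proportion to the square root of the mismatch divergence. They analyze specified tests at a given mismatch radius. Here the bound covers all tests, and the uncertainty set is determined by an adaptive, costly experiment.

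### 2.3. Two-Phase Sampling and Pilot Design

Combining fallible and exact measurements goes back to Tenenbein (1970) and underlies prediction-powered inference (Angelopoulos et al. 2023). Pilots of size $n^{2/3}$ also arise when a pilot selects the allocation of a later estimation study (Yamin 2026, Wang et al. 2026). An inaccurate pilot there reduces efficiency. Here it threatens validity, which is why the price depends on $\delta$ and is due at each fixed instance.

## 3. Model Setup

### 3.1. AI Outputs and Feasible Policies

An item is a pair $\omega=(X,R)\in\Omega=\{0,1\}\times\mathcal R$ of a label and an AI report. Under $H_h$, items are i.i.d. with law

$$P_{h,f}(x,r)=p_h(x)f_x(r),\qquad p_h(1)=p_h,\quad p_h(0)=1-p_h,$$

where $0<p_0<p_1<1$ are known.

**Assumption 1.** The set $\mathcal R$ is finite with $|\mathcal R|\ge2$. The unknown channel $f=(f_0,f_1)$ belongs to the set $\Theta$ of pairs of strictly positive distributions on $\mathcal R$.

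A *policy* buys $N$ items in advance at price $c_{\rm data}>0$ each. It then adaptively reveals reports at price $c_{\rm AI}>0$ and labels at price $c_{\rm H}>0$, in any order, and announces a hypothesis. It may randomize. Let $\mathcal F_f$ be the set of policies whose type-I and type-II errors under channel $f$ are at most $\alpha$ and $\beta$.

**Assumption 2.** $\alpha=e^{-t_1L}$ and $\beta=e^{-t_0L}$, where $t_0,t_1>0$ are fixed and $\max\{t_0,t_1\}=1$.

Thus $e^{-t_hL}$ bounds the probability of wrongly announcing $H_h$. Limits are taken along sequences with $L\to\infty$ and the instance fixed.

### 3.2. Calibrated Procedures

A *procedure* first runs a pilot. It buys items from $P_{h,f}$ one at a time, queries them in any adaptive and randomized manner at the same prices, and stops after finitely many steps. It then selects a policy $\hat\pi$, including its pool size, and runs it on fresh items. Write $C^{\rm pil}$ for the cost of the pilot and $C^{\rm tot}$ for the cost of both stages.

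**Definition 1.** A procedure is *$\delta$-calibrated* if $\mathbb P_{h,f}(\hat\pi\in\mathcal F_f)\ge1-\delta$ for all $h\in\{0,1\}$ and $f\in\Theta$.

By their Theorem 5 and pilot concentration bound, the procedure of Ham et al. with $m$ pilot items per label is $m^{-2}$-calibrated. Definition 1 implies unconditional errors of at most $\alpha+\delta$ and $\beta+\delta$. That weaker property can be had with $O(\log(1/\delta))$ human labels, so the conditional guarantee is the one to study. Put

$$\ell=\log(1/\delta),\qquad s=(\ell/L)^{1/3},\qquad M=Ls=L^{2/3}\ell^{1/3},$$

and note that $Ms^2=\ell$.

**Assumption 3.** $\delta\le L^{-1/3}$ and $\ell=o(L)$.

The first condition gives $\delta L=o(M)$, so nothing is gained by skipping the test with probability $\delta$.

### 3.3. First-Order Benchmarks

Let $\mathrm{kl}$ denote Bernoulli divergence and $J_h=\mathrm{kl}(p_h\|p_{1-h})$. Define $\vartheta\in(p_0,p_1)$ and $n_\star$ by

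$$n_\star=\frac{t_1}{\mathrm{kl}(\vartheta\|p_0)}=\frac{t_0}{\mathrm{kl}(\vartheta\|p_1)},\qquad\text{so that}\quad n_\star>\frac{t_h}{J_h}\ \text{ for } h=0,1.\tag{1}$$

The *threshold test* on $N$ labels announces $H_1$ exactly when their mean is at least $\vartheta$. By the Chernoff bound, it wrongly announces $H_h$ with probability at most $e^{-Nt_h/n_\star}$. Hence $Ln_\star$ labels meet both targets, and $N_0=\lceil n_\star\log2/\min_ht_h\rceil$ further labels halve both bounds.

A *rule* $a$ specifies how one item is treated. The null rule makes no query. Every other rule names a first query (AI or human) and the set of answers after which the other query is made. A rule reveals the cell $[\omega]_a$ of a partition of $\Omega$. Let $D_a(P\|Q)$ be the KL divergence between the laws of this cell under $P$ and $Q$, and let $\mathbf D(P\|Q)=(D_a(P\|Q))_a$. A *plan* is a nonnegative vector $w$ indexed by the rules, and $|w|=\sum_aw_a$.

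Fix $(h,f)$ and write $P=P_{h,f}$. Let $c_a$ be $c_{\rm data}$ plus the expected query cost of rule $a$ under $P$, and let $\mathbf D=\mathbf D(P\|P_{1-h,f})$. Define

$$\varphi(t)=\min\{c\cdot w:\ |w|\ge n_\star,\ w\cdot\mathbf D\ge t\},\qquad \phi_h(f)=\varphi(t_h).\tag{2}$$

The *human-only plan* puts weight $t_h/J_h$ on a lone human query and the rest of $n_\star$ on the null rule. It costs $\phi^{\rm H}_h=c_{\rm data}n_\star+c_{\rm H}t_h/J_h$. We call the AI *useful* at $(h,f)$ if $\phi_h(f)<\phi_h^{\rm H}$.

Let $\Gamma_h(t,n)$ be the least query cost of a plan with $|w|=n$ and $w\cdot\mathbf D\ge t$. The bound of Ham et al. is

$$\mathrm{LB}=\min_{N\ge N_{\rm fix}}\Big\{c_{\rm data}N+\max\big\{\Gamma_1(\mathrm{kl}(1-\beta\|\alpha),N),\ \Gamma_0(\mathrm{kl}(1-\alpha\|\beta),N)\big\}\Big\},$$

where $N_{\rm fix}$ is the least size of a fully labeled sample that meets both targets.

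**Proposition 1 (Comparison of benchmarks).** Under Assumptions 1 and 2, $\mathrm{LB}=\bar\phi L+O(\log L)$, where $\bar\phi=\min_{n\ge n_\star}\{c_{\rm data}n+\max_h\Gamma_h(t_h,n)\}$. Moreover,

$$\max_h\phi_h(f)\le\bar\phi\le2\max_h\phi_h(f).$$

The first inequality is an equality when $c_{\rm data}$ is large enough. The factor two cannot be reduced.

## 4. Lower Bound on the Cost of Calibration

### 4.1. Information Quantities

Fix $(h,f)$. Let $W$ be the set of optimal plans in (2) at $t=t_h$. The function $\varphi$ is convex and piecewise linear. Its right derivative $\lambda=\varphi'_+(t_h)$ is the marginal price of evidence, and $\lambda>0$ because $\varphi(0)<\varphi(t_h)$.

Channel perturbations lie in $\mathcal V=\{v:\sum_rv_x(r)=0\text{ for }x=0,1\}$. Let $\Lambda_a(\omega)=P([\omega]_a)/P_{1-h,f}([\omega]_a)$ be the likelihood ratio revealed by rule $a$. Define

$$\gamma_a(v)=\sum_{x,r}p_{1-h}(x)v_x(r)\Lambda_a(x,r),\qquad I_a(v)=\sum_{\text{cells }A\text{ of }a}\frac{\big(\sum_{(x,r)\in A}p_h(x)v_x(r)\big)^2}{P(A)}.$$

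Then $\mathbb E_{1-h,f+v}\Lambda_a=1+\gamma_a(v)$, so $\gamma_a$ is the bias that a channel error causes in the likelihood ratio. The form $I_a$ is the Fisher information about that error. Taylor expansion gives

$$D_a(P\|P_{1-h,f+v})=\mathbf D_a-\gamma_a(v)+O(\|v\|^2),\qquad D_a(P\|P_{h,f+v})=\tfrac12I_a(v)+O(\|v\|^3).\tag{3}$$

The set

$$\mathcal B=\{v\in\mathcal V:\ I_a(v)\le c_a\text{ for every rule }a\}$$

collects the errors about which no rule yields more than one unit of information per unit cost. It is a compact, convex, symmetric neighborhood of zero in $\mathcal V$. With $\gamma_w=\sum_aw_a\gamma_a$, set

$$\sigma(w)=\max_{v\in\mathcal B}\gamma_w(v),\qquad\sigma=\min_{w\in W}\sigma(w),\qquad \kappa_h(f)=3\Big(\frac{\lambda^2\sigma^2}{2}\Big)^{1/3}.\tag{4}$$

**Proposition 2 (Positivity).** Under Assumptions 1 and 2, $\kappa_h(f)>0$ if and only if the AI is useful at $(h,f)$.

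In particular, no cost-saving mixture of rules can make the biases cancel.

### 4.2. Supporting Results for the Lower Bound

In the next two lemmas, Assumptions 1 and 2 hold and $(h,f)$ is fixed. The first summarizes an adaptive policy by a single plan that serves against all alternative channels.

**Lemma 1 (Policies reduce to plans).** There is a constant $K$ such that, for large $L$, every $\pi\in\mathcal F_f$ has a plan $w$ with the following properties:

1. $|w|\ge n_\star$.
2. The expected cost of $\pi$ under $P$ is at least $L\,c\cdot w-K\log L$.
3. $w\cdot\mathbf D(P\|P_{1-h,f'})\ge t_h-K/L$ for every $f'$ such that $\pi\in\mathcal F_{f'}$.

The second says that the selected policy must remain valid for a channel against which the pilot has gathered appreciably less than $\ell$ units of evidence.

**Lemma 2 (Channels a pilot cannot dismiss).** Fix a $\delta$-calibrated procedure and $n\ge1$. There is a random plan $\nu$, determined by the pilot, such that $c\cdot\nu\le C^{\rm pil}$ and, for all $(j,f')$ and $x>0$,

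$$\mathbb P_{h,f}\big(C^{\rm pil}\le n,\ \ \nu\cdot\mathbf D(P\|P_{j,f'})\le\ell-2x,\ \ \hat\pi\notin\mathcal F_{f'}\big)\le e^{-x}+\frac{Kd\sqrt n}{x}.$$

Here $d=\max_\omega|\log(P(\omega)/P_{j,f'}(\omega))|$, and $K$ depends only on $c_{\rm data}$ and $|\mathcal R|$.

### 4.3. The Two-Thirds Lower Bound

**Theorem 1 (Cost of calibration).** Under Assumptions 1–3, every sequence of $\delta$-calibrated procedures satisfies, at every $(h,f)$,

$$\mathbb E_{h,f}[C^{\rm tot}]\ge\phi_h(f)L+(\kappa_h(f)-o(1))\,L^{2/3}\log^{1/3}(1/\delta).$$

The intuition is as follows. A pilot costing $bM$ cannot dismiss channel errors in $s\sqrt{2/b}\,\mathcal B$. To withstand them, the test needs $\sigma\sqrt{2/b}\,M$ extra units of evidence at price $\lambda$. The best tradeoff is

$$\inf_{b>0}\big\{b+\lambda\sigma\sqrt{2/b}\big\}=\kappa_h(f).\tag{5}$$

When $\sigma>0$, the minimizer is $b=\kappa_h(f)/3$. It assigns one third of the excess cost to the pilot and two thirds to the safety margin.

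## 5. A Targeted Calibration Procedure

### 5.1. High Level Description of TARE

We call the procedure TARE (Targeted Audit with REpair). A small paired sample gives a guess $(\tilde h,\tilde f)$, from which TARE chooses its test statistic. The mean of the exponentiated statistic under $H_{1-\tilde h}$ depends on the true channel through one linear functional. A larger audit estimates only that functional, and the stopping boundary is raised accordingly.

If the planned queries fall short of the boundary, TARE replaces them by human labels one item at a time. The cost of this repair is proportional to the shortfall. Jumping directly to a full-label test would instead cost order $L$.

### 5.2. Procedure Construction

The audit uses the following form of Elfving's duality. Write $\|\psi\|^2=\mathbb E_P\psi^2$.

**Lemma 3 (Audit representation).** For every $(h,f)$ and plan $w$, there are functions $\psi_a$, each constant on the cells of rule $a$, such that

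$$\sum_a\mathbb E_{h,f'}\psi_a=\gamma_w(f'-f)\ \text{ for all }f'\in\Theta,\qquad\sum_a\sqrt{c_a}\,\|\psi_a\|=\sigma(w).$$

Set

$$\eta=\sqrt s+\ell^{-1/2},\qquad m=\lceil\eta M\rceil,\qquad\rho=\sqrt{\frac{\log(4|\Omega|/\delta)}{2m}},\qquad\ell'=\log(2/\delta).$$

A tilde marks a quantity evaluated at $(\tilde h,\tilde f)$. The *default policy* applies the threshold test to $\lceil Ln_\star\rceil$ human labels and is feasible for every channel.

**Algorithm 1 (TARE).**

1. *Scout.* Observe $m$ items completely, and let $\hat P$ be their empirical law. If $\hat P$ has an empty cell or $|\mathcal R|\rho\ge(p_1-p_0)/2$, select the default policy. Otherwise, let $p_{\tilde h}$ be the nearer of $p_0,p_1$ to the label frequency, and let $\tilde f_x(r)=\hat P(r\mid x)$.

2. *Plan.* Choose $(w,b)$ to solve
$$\min\big\{\tilde c\cdot w+sb:\ |w|\ge n_\star,\ \ b\ge\eta,\ \ w\cdot\tilde{\mathbf D}\ge t_{\tilde h}+s\,\tilde\sigma(w)\sqrt{2/b}\big\}.\tag{6}$$

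3. *Audit.* If $\tilde\sigma(w)=0$, set $U=0$. Otherwise take the functions $\psi_a$ and the norm of Lemma 3 at $(\tilde h,\tilde f,w)$. Apply each rule with $\psi_a\ne0$ to
$$n_a=\Big\lceil\frac{bM\|\psi_a\|}{\tilde\sigma(w)\sqrt{\tilde c_a}}\Big\rceil$$
new items. Let $\hat\mu$ be the sum of the sample means of these $\psi_a$, and set
$$\bar v=\sum_a\frac1{n_a}\sum_\omega(\hat P(\omega)+\rho)\psi_a(\omega)^2,\qquad\bar r=\max_{a,\omega}\frac{|\psi_a(\omega)|}{n_a},\qquad U=\big[\hat\mu+\sqrt{2\bar v\ell'}+\bar r\ell'\big]_+ .$$
This ends the pilot.

4. *Test.* Buy $N=\lceil L|w|\rceil+N_0$ items. Independently give item $i$ a rule $a_i$, equal to each non-null $a$ with probability $Lw_a/N$ and null otherwise. Apply these rules.

5. *Repair.* For $j=0,1,\dots,N$, reveal any unknown labels among items $1,\dots,j$ and compute
$$S_j=\sum_{i\le j}\log\frac{p_{\tilde h}(X_i)}{p_{1-\tilde h}(X_i)}+\sum_{i>j}\log\tilde\Lambda_{a_i}(\omega_i).$$
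Stop and announce $H_{\tilde h}$ as soon as $S_j\ge T:=L(t_{\tilde h}+U)+\log(2N+2)$. If this never happens, apply the threshold test to all $N$ labels.

**Theorem 2 (Validity of TARE).** Under Assumptions 1 and 2, TARE is $\delta$-calibrated for every $L>0$ and $\delta\in(0,1)$.

### 5.3. Asymptotic Analysis

**Theorem 3 (Second-order optimality).** Under Assumptions 1–3, TARE satisfies, at every $(h,f)$,

$$\mathbb E_{h,f}[C^{\rm tot}]=\phi_h(f)L+(\kappa_h(f)+o(1))\,L^{2/3}\log^{1/3}(1/\delta).$$

Theorems 1–3 and Proposition 1 immediately settle the worst-case criterion used by Ham et al.

**Corollary 1 (Best possible cost ratio).** Suppose Assumptions 1–3 hold. Fix $f$, and let $\phi^*=\max_h\phi_h(f)$ and $\kappa^*=\max\{\kappa_h(f):\phi_h(f)=\phi^*\}$. The infimum of $\max_h\mathbb E_{h,f}[C^{\rm tot}]/\mathrm{LB}$ over $\delta$-calibrated procedures behaves as follows.

1. If $\phi^*=\bar\phi$, it equals $1+(\kappa^*/\bar\phi+o(1))(\ell/L)^{1/3}$.
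2. If $\phi^*<\bar\phi$, it converges to $\phi^*/\bar\phi\in[1/2,1)$.

The pilot of Ham et al. has $\ell\sim\frac43\log L$. In case 1 with $\kappa^*>0$, their relative excess $O(L^{-1/3}\log^2L)$ can therefore be lowered to order $L^{-1/3}\log^{1/3}L$ and no further.

### 5.4. Numerical Illustration

Consider the benchmark instance of Ham et al. It has $p_0=0.1$, $p_1=0.2$, binary reports with sensitivity and specificity $0.8$, prices $c_{\rm data}=c_{\rm AI}=1$ and $c_{\rm H}=10$, and $\alpha=\beta$. Solving (1) and (2) gives $n_\star\approx98.8$, $\phi_1\approx212.1$ and $\phi_0=\bar\phi\approx217.6$, against $\phi_0^{\rm H}\approx371.3$. Case 1 of Corollary 1 applies.

Under $H_0$ we have $\lambda\approx131.7$ and $\gamma_w(v)\approx-5.93\,v_1(1)-19.86\,v_0(1)$. This gives $\sigma\approx28.4$ and $\kappa_0\approx574$, so the best relative excess is asymptotically about $2.64\,(\ell/L)^{1/3}$.

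At the true channel, the test and the audit use experts in opposite ways. The test verifies about 8% of positive reports and no negative ones. The audit verifies about 27% of negative reports and no positive ones.

## 6. Calibration with Exponentially Small Failure Probability

A user who wants unconditional errors comparable to $\alpha$ and $\beta$ from Definition 1 needs $\delta$ to be exponentially small. For $\zeta>0$, let $\Phi_h(f,\zeta)$ be the minimum of $c\cdot(\nu+w)$ over pairs of plans with $|w|\ge n_\star$ such that, for every $(j,f')\in\{0,1\}\times\Theta$,

$$\nu\cdot\mathbf D(P\|P_{j,f'})\ge\zeta\quad\text{or}\quad w\cdot\mathbf D(P\|P_{1-h,f'})\ge t_h.\tag{7}$$

Each channel must be either excluded by the pilot plan $\nu$ or withstood by the test plan $w$. The constraints are closed and hold for $\nu=0$ and the human-only plan, so the minimum exists.

**Theorem 4 (Exact first-order cost).** Suppose Assumptions 1 and 2 hold and $\delta=e^{-\zeta L}$ with $\zeta>0$ fixed.

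1. Every sequence of $\delta$-calibrated procedures has $\liminf\mathbb E_{h,f}[C^{\rm tot}]/L\ge\Phi_h(f,\zeta)$. One such sequence attains this limit at every $(h,f)$.
2. As $\zeta\downarrow0$, $\Phi_h(f,\zeta)=\phi_h(f)+(\kappa_h(f)+o(1))\zeta^{1/3}$. If the AI is useful at $(h,f)$, then $\Phi_h(f,\zeta)>\phi_h(f)$ for all $\zeta>0$.
3. If $\zeta\ge t_h$, the minimum is attained with $\nu=0$.

In part 3, the program becomes a Chernoff-type design problem for a composite hypothesis. Once the pilot must be as reliable as the test, nothing is lost at first order by moving calibration into the test.

## 7. Conclusion

Under Assumptions 1–3, pilot-conditional validity with a useful but unknown AI judge has a price of exact order $L^{2/3}\log^{1/3}(1/\delta)$. Its constant combines the marginal price of evidence with the least cost of auditing the bias of a likelihood ratio. The price becomes first order when $\delta$ is exponentially small.

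Our expansions are pointwise in the channel, and they rely on the pilot and the test sharing one population. Uniform bounds near the boundary of $\Theta$ remain open. So does the exact constant when one pilot serves several populations.

---

# E-Companion

We abbreviate $\phi=\phi_h(f)$ and $\kappa=\kappa_h(f)$. Implied constants may depend on the instance. We use two standard results.

*Types* (Cover and Thomas 2006, Section 11.1). For $n$ i.i.d. draws from $Q$, a given empirical law $\hat Q$ has probability at most $e^{-nD(\hat Q\|Q)}$. Its probability is at least this quantity divided by the number of possible empirical laws.

*Bernstein's inequality* (Boucheron et al. 2013, Theorem 2.10). If $Y_i$ are independent, $|Y_i|\le\bar r$ and $\sum_i\mathbb EY_i^2\le\bar v$, then $\sum_i(\mathbb EY_i-Y_i)>\sqrt{2\bar vx}+\bar rx$ with probability at most $e^{-x}$.

## EC.1. Additional Materials for Section 3

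### EC.1.1. Proof of Proposition 1

Mixtures of AI-first rules produce all report-dependent escalation probabilities, and an AI query after a label adds nothing to $\mathbf D$. Our $\Gamma_h$ therefore coincides with that of Ham et al. It is homogeneous, convex and polyhedral, hence Lipschitz on its domain. By (1), that domain contains a neighborhood of $\{t_h\}\times[n_\star,\infty)$.

The two KL thresholds in $\mathrm{LB}$ equal $t_hL+o(1)$. The threshold test and Step 2 of EC.2.2 give $N_{\rm fix}=Ln_\star+O(\log L)$. Hence $\mathrm{LB}=\bar\phi L+O(\log L)$.

Next, $\phi_h(f)=\min_{n\ge n_\star}\{c_{\rm data}n+\Gamma_h(t_h,n)\}$, which gives the first inequality. If $c_{\rm data}$ exceeds both Lipschitz constants, then $n_\star$ minimizes both problems and equality holds. For the second inequality, evaluate the objective of $\bar\phi$ at the larger of the two minimizers. Since $\Gamma_h$ is nonincreasing in $n$, each of its two terms is at most $\max_h\phi_h(f)$.

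For sharpness, fix $\epsilon\in(0,1)$. Take $t_1=1$, $t_0=\epsilon$, $p_1=1/2$, and $p_0$ so small that $J_0\le\epsilon^2J_1$. Let the AI report the correct label with probability $1/2+\theta$, and let $\theta\downarrow0$. The divergences $i_0,i_1$ of a lone report tend to zero with $i_1/i_0\to1$. The conditional divergence of a label given either report tends to $J_h$. Set

$$c_{\rm H}=J_1,\qquad c_{\rm data}=i_0/\epsilon,\qquad c_{\rm AI}=\theta c_{\rm data}.$$

The human-only plan gives $\phi_1(f)\le1+o(1)$. Scoring $\epsilon/i_0\ge n_\star$ items by AI alone gives $\phi_0(f)\le1+\theta$.

Write $\bar\phi=x+z$, where $x=c_{\rm data}n$ is the pool cost and $z$ is the larger query cost. The information constraints imply $t_h\le ni_h+(1+o(1))J_hz/c_{\rm H}$. For $h=1$ this gives $\epsilon x+z\ge1-o(1)$, and for $h=0$ it gives $x+\epsilon z\ge1-o(1)$. Adding, $\bar\phi\ge(2-o(1))/(1+\epsilon)$. Now let $\epsilon\downarrow0$. ∎

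## EC.2. Additional Materials for Section 4

### EC.2.1. Proof of Proposition 2

The human-only plan has $\gamma_w=0$. If it is optimal, then $\kappa=0$.

Conversely, suppose $\sigma(w)=0$ for some $w\in W$. Then $\gamma_w$ vanishes on $\mathcal V$, so $\sum_aw_a\Lambda_a(x,r)$ does not depend on $r$. Let $\Lambda_X(x)$ and $\Lambda_R(r)$ be the likelihood ratios of a label and of a report. Let $w_\circ$ be the null weight, and let $e(r)$ be the total weight of AI-first rules that do not escalate $r$. Then

$$\sum_aw_a\Lambda_a(x,r)=w_\circ+(|w|-w_\circ)\Lambda_X(x)+e(r)\big(\Lambda_R(r)-\Lambda_X(x)\big).$$

Since $\Lambda_X(0)\ne\Lambda_X(1)$, subtracting the cases $x=0$ and $x=1$ shows that $e$ is constant. Then $e\Lambda_R$ is constant as well.

If $e=0$, every non-null rule in use reveals the label and has divergence $J_h$. If $e>0$, then $\Lambda_R\equiv1$, so $f_0=f_1$ and reports are independent of labels. In both cases, $w\cdot\mathbf D$ equals $J_h$ times the expected number of human queries. Hence $c\cdot w\ge\phi_h^{\rm H}$. ∎

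### EC.2.2. Proof of Lemma 1

*Step 1: the plan.* Fix the random seed and all items except item $i$. Until item $i$ is first queried, the run does not depend on $\omega_i$. From then until its second query, the run depends on $\omega_i$ only through the first answer. So item $i$ is treated according to a rule $a_i$ that is a function of the seed and the other items. In particular, $a_i$ is independent of $\omega_i$.

Put $w_a=L^{-1}\sum_i\mathbb P_{h,f}(a_i=a)$. Then $|w|=N/L$, and the expected cost is $L\,c\cdot w$.

Given the seed, the pools consistent with the observed transcript form the product set $\prod_i[\omega_i]_{a_i}$. The log-likelihood ratio of the transcript against any positive item law $Q$ is therefore $\sum_i\log\big(P([\omega_i]_{a_i})/Q([\omega_i]_{a_i})\big)$. By independence, its mean is $L\,w\cdot\mathbf D(P\|Q)$.

Take $Q=P_{1-h,f'}$ with $\pi\in\mathcal F_{f'}$. The policy announces $H_h$ with probability at least $1-e^{-t_{1-h}L}$ under $P$ and at most $e^{-t_hL}$ under $Q$. Data processing gives

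$$L\,w\cdot\mathbf D(P\|Q)\ge(1-e^{-t_{1-h}L})\,t_hL-\log2\ge t_hL-K.$$

*Step 2: the pool.* Condition on the label sum being $k=\lfloor N\vartheta\rfloor$. The pool then has the same law under both hypotheses, so some announcement $H_j$ has conditional probability at least $1/2$ under both. By the type bound,

$$e^{-t_jL}\ge\frac{e^{-N\,\mathrm{kl}(k/N\|p_{1-j})}}{2(N+1)}=\frac{e^{-Nt_j/n_\star+O(1)}}{2(N+1)}.$$

Thus $N\ge Ln_\star-O(\log L)$. Adding $O(L^{-1}\log L)$ to the null weight secures $|w|\ge n_\star$ and leaves the divergences unchanged. ∎

### EC.2.3. Proof of Lemma 2

Stop the pilot just before any action that would raise its cost above $n$. The stopped pilot makes at most $2n/c_{\rm data}$ queries and agrees with the original on $\{C^{\rm pil}\le n\}$.

For $q\in\{{\rm AI},{\rm H}\}$, let $n_q$ count the items whose first query is $q$. For each possible first answer $o$, of query type $q(o)$, let $m_o$ count the items that gave this answer. Let $n_o\le m_o$ count those among them that were queried again, and put $n'_o=\min\{n_o,P(o)n_{q(o)}\}$.

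Let $\nu$ give total weight $n_q$ to the rules that start with $q$. Divide this weight so that the fraction continuing after answer $o$ is $n_o'/(P(o)n_q)$. The plan has $n'_o\le n_o$ expected second queries after $o$, so $c\cdot\nu\le C^{\rm pil}$.

Let $Q=P_{j,f'}$. Let $k_q$ be the divergence of a first answer to $q$, and let $k_o\le2d$ be the conditional divergence of the second answer given $o$. By the chain rule,

$$\nu\cdot\mathbf D(P\|Q)=\sum_qn_qk_q+\sum_on_o'k_o.$$

Let $Z$ be the log-likelihood ratio of the stopped pilot, $P$ against $Q$. Under $P$, the quantity $Z-\sum_qn_qk_q-\sum_on_ok_o$ is the final value of a martingale with increments bounded by $4d$. Each $m_o-P(o)n_{q(o)}$ is the final value of a martingale with increments bounded by one. Since $0\le n_o-n_o'\le|m_o-P(o)n_{q(o)}|$, second moments give

$$\mathbb E_{h,f}\,|Z-\nu\cdot\mathbf D(P\|Q)|\le Kd\sqrt n.$$

By Markov's inequality, the event in the lemma implies $Z\le\ell-x$ outside a set of probability $Kd\sqrt n/x$. Changing measure and using Definition 1,

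$$\mathbb P_{h,f}(C^{\rm pil}\le n,\ Z\le\ell-x,\ \hat\pi\notin\mathcal F_{f'})\le e^{\ell-x}\,\mathbb P_{j,f'}(\hat\pi\notin\mathcal F_{f'})\le e^{-x}.\qquad∎$$

### EC.2.4. Proof of Theorem 1

Write $\bar C(\pi)$ for the expected cost of policy $\pi$ under $P$. By convexity of $\varphi$, every plan with $|w|\ge n_\star$ satisfies

$$c\cdot w\ge\varphi(w\cdot\mathbf D)\ge\phi+\lambda(w\cdot\mathbf D-t_h).\tag{EC.1}$$

Together with Lemma 1, this gives

$$\bar C(\pi)\ge\phi L-O(\log L)\quad\text{for all }\pi\in\mathcal F_f.\tag{EC.2}$$

Since $\delta L=o(M)$, the theorem follows if $\sigma=0$. Assume $\sigma>0$.

*Step 1: a least favorable direction.* The map $(w,v)\mapsto\gamma_w(v)$ is bilinear, and $W$ and $\mathcal B$ are compact and convex. By the minimax theorem, some $v\in\mathcal B$ has $\gamma_w(v)\ge\sigma$ for all $w\in W$. For fixed $y>0$, put $f^y=f+ysv$. This channel lies in $\Theta$ for large $L$.

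*Step 2: the cost of being valid for two channels.* We claim that

$$\inf\{\bar C(\pi):\pi\in\mathcal F_f\cap\mathcal F_{f^y}\}\ge\phi L+(\lambda\sigma y-o(1))M.\tag{EC.3}$$

It suffices to consider sequences of such policies with $\bar C(\pi)\le\phi L+\lambda\sigma yM$. By Lemma 1, their plans are bounded and all their limit points lie in $W$. Hence $\gamma_w(v)\ge\sigma-o(1)$. Property 3 of the lemma at $f'=f^y$, combined with (3), gives

$$w\cdot\mathbf D-t_h\ge ys\,\gamma_w(v)-O(s^2+1/L).$$

Now (EC.1) and property 2 prove the claim.

*Step 3: what the pilot leaves unresolved.* Fix $\epsilon\in(0,1)$. For $k=1,\dots,k^*=\lceil\kappa/\epsilon\rceil$, put $b_k=k\epsilon$ and $y_k=\sqrt{2(1-\epsilon)/b_k}$. Apply Lemma 2 with $n=b_kM$, $(j,f')=(h,f^{y_k})$ and $x=\epsilon\ell/4$. On $\{C^{\rm pil}\le b_kM\}$, expansion (3) and $v\in\mathcal B$ give, for large $L$,

$$\nu\cdot\mathbf D(P\|P_{h,f^{y_k}})\le\big(\tfrac12y_k^2s^2+O(s^3)\big)\,c\cdot\nu\le(1-\epsilon+O(s))\,\ell\le\ell-2x.$$

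Also $d=O(s)$, so the bound in Lemma 2 is $e^{-\epsilon\ell/4}+O(\ell^{-1/2})=o(1)$.

Let $\mathcal G$ be the event that $\hat\pi\in\mathcal F_f$ and that $\hat\pi\in\mathcal F_{f^{y_k}}$ for every $k$ with $C^{\rm pil}\le b_kM$. A finite union bound gives $\mathbb P_{h,f}(\mathcal G)\to1$.

*Step 4: conclusion.* Let $\Xi=(C^{\rm pil}+\bar C(\hat\pi)-\phi L)/M$, and work on $\mathcal G$. If $C^{\rm pil}>b_{k^*}M$, then (EC.2) gives $\Xi\ge\kappa-o(1)$. Otherwise take the least $k$ with $C^{\rm pil}\le b_kM$. By (EC.3) and (5),

$$\Xi\ge b_k-\epsilon+\lambda\sigma\sqrt{2(1-\epsilon)/b_k}-o(1)\ge(1-\epsilon)^{1/3}\kappa-\epsilon-o(1).$$

Off $\mathcal G$, we have $\Xi\ge-o(1)$ whenever $\hat\pi\in\mathcal F_f$. The remaining event contributes at least $-\delta\phi L/M=-o(1)$ to $\mathbb E\,\Xi$. All these $o(1)$ terms are deterministic. Take expectations and let $\epsilon\downarrow0$. ∎

## EC.3. Additional Materials for Section 5

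### EC.3.1. Proof of Lemma 3

Let $\mathcal H_a\subset L^2(P)$ be the space of mean-zero functions that are constant on the cells of $a$. For $v\in\mathcal V$, let $u_a(v)\in\mathcal H_a$ take the value $\sum_{(x,r)\in A}p_h(x)v_x(r)/P(A)$ on cell $A$. Then $\|u_a(v)\|^2=I_a(v)$. Moreover, $\langle\psi,u_a(f'-f)\rangle=\mathbb E_{h,f'}\psi$ for $\psi\in\mathcal H_a$.

Give $\prod_a\mathcal H_a$ the norm $\max_a\|u_a\|/\sqrt{c_a}$, whose dual norm is $\sum_a\sqrt{c_a}\|\psi_a\|$. The map $v\mapsto(u_a(v))_a$ is injective, and the unit ball pulls back to $\mathcal B$. So $\gamma_w$ is a functional of norm $\sigma(w)$ on its image. A norm-preserving Hahn–Banach extension provides $(\psi_a)_a$. ∎

### EC.3.2. Proof of Theorem 2

Let the pilot be drawn from $P=P_{h,f}$, and put $\Delta=\max_\omega|\hat P(\omega)-P(\omega)|$. Hoeffding's inequality gives $\mathbb P(\Delta>\rho)\le\delta/2$. Suppose $\Delta\le\rho$ and the default policy is not selected. Then $\tilde h=h$ and $P\le\hat P+\rho$.

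Put $\mu=\tilde\gamma_w(f-\tilde f)$. If $\tilde\sigma(w)=0$, then $\mu=0=U$. Otherwise, given the scouting sample, $\hat\mu$ is a sum of independent terms bounded by $\bar r$ whose second moments total at most $\bar v$. Its mean is $\mu$ by Lemma 3. Bernstein's inequality gives $\mu\le U$ except with probability $\delta/2$.

It remains to show that $\mu\le U$ implies $\hat\pi\in\mathcal F_f$. Let the main items follow $P_{1-\tilde h,f}$. Each label ratio has mean one, and each $\tilde\Lambda_{a_i}(\omega_i)$ has mean $1+L\mu/N$. By independence,

$$\mathbb E\,e^{S_j}=(1+L\mu/N)^{N-j}\le e^{LU}.$$

By Markov's inequality and a union bound, some $S_j$ reaches $T$ with probability at most $(N+1)e^{LU-T}=\frac12e^{-t_{\tilde h}L}$. Since $N\ge Ln_\star+N_0$, the threshold test adds at most the same amount.

If the main items follow $P_{\tilde h,f}$, only the threshold test can err. It does so with probability at most $e^{-t_{1-\tilde h}L}$. ∎

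### EC.3.3. Proof of Theorem 3

By Theorems 1 and 2, only the upper bound is needed. Assumption 3 gives

$$\eta\to0,\qquad\eta\ell\to\infty,\qquad s/\eta\to0,\qquad\rho=O(s/\sqrt\eta)\to0.$$

Hence scouting costs $o(M)$, and

$$\mathbb E\Delta=O(m^{-1/2})=O(s/\sqrt{\eta\ell})=o(s).\tag{EC.4}$$

*Step 1: localization.* The human-only plan with $b=\eta$ is always feasible in (6). Thus $|w|=O(1)$ and $bM=O(L)$ for every scouting sample, and $C^{\rm tot}=O(L)$ surely. For a fixed $\Delta_0>0$, the event $\{\Delta>\Delta_0\}$ has probability $o(s)$ by (EC.4), so it contributes $o(M)$.

From now on, condition on a scouting sample with $\Delta\le\Delta_0$, where $\Delta_0$ is a small constant. All estimates below are uniform over such samples. For large $L$, the default is not selected, $\tilde h=h$, and $\tilde P/P=1+O(\Delta)$. Consequently $\tilde c$, $\tilde{\mathbf D}$ and the coefficients of $\tilde\gamma_a$ are within $O(\Delta)$ of their true values. Also $\tilde I_a(v)=(1+O(\Delta))I_a(v)$ uniformly in $v$. For bounded plans, this implies

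$$|\tilde\sigma(w')-\sigma(w'')|=O(\Delta+\|w'-w''\|).\tag{EC.5}$$

*Step 2: the planned cost.* We show that

$$\tilde c\cdot w+sb\le\phi+\kappa s+O(\Delta)+o(s).\tag{EC.6}$$

If $\sigma=0$, then $\phi=\phi^{\rm H}_h$ by Proposition 2, and the human-only plan with $b=\eta$ proves the claim.

Otherwise choose $w^0\in W$ with $\sigma(w^0)=\sigma$, and let $b^0=\kappa/3$. Choose $\epsilon_0>0$ with $\varphi(t_h+\epsilon_0)=\phi+\lambda\epsilon_0$, and let $w^1$ be optimal in (2) at $t_h+\epsilon_0$. For $0\le\epsilon\le\epsilon_0$, the plan $w(\epsilon)=w^0+(\epsilon/\epsilon_0)(w^1-w^0)$ satisfies

$$|w(\epsilon)|\ge n_\star,\qquad c\cdot w(\epsilon)=\phi+\lambda\epsilon,\qquad w(\epsilon)\cdot\mathbf D\ge t_h+\epsilon.$$

Take $\epsilon=s\sigma\sqrt{2/b^0}+K(\Delta+s^2)$ with $K$ a large constant, and then take $\Delta_0$ small enough that $\epsilon\le\epsilon_0$ for large $L$. By (EC.5), the pair $(w(\epsilon),b^0)$ is feasible in (6) for large $L$. By (5), its objective is $\phi+\kappa s+O(\Delta+s^2)$. This proves (EC.6).

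Lemma 3 gives $\sum_an_a\tilde c_a\le bM+O(1)$. Steps 3 and 4 of the algorithm therefore have expected cost at most

$$\phi L+\kappa M+O(L\Delta)+o(M).\tag{EC.7}$$

*Step 3: the realized margin.* Let $G=s\tilde\sigma(w)\sqrt{2/b}=O(s/\sqrt\eta)$ be the planned margin. We show that

$$\mathbb E[U-G]_+=O(\Delta)+o(s).\tag{EC.8}$$

This is trivial if $\tilde\sigma(w)=0$. Otherwise, Lemma 3 and the choice of $n_a$ give

$$\sum_a\frac{\|\psi_a\|^2}{n_a}\le\frac{\tilde\sigma(w)^2}{bM}.$$

Since $\hat P+\rho\le(1+O(\Delta+\rho))\tilde P$ and $\ell/M=s^2$,

$$\sqrt{2\bar v\ell'}\le G\,(1+O(\Delta+\rho+1/\ell))=G+O(\Delta)+o(s).$$

Here we used $G\rho=O(s^2/\eta)=o(s)$ and $G/\ell=o(s)$.

Because $\tilde P$ is bounded below, $\max_\omega|\psi_a(\omega)|=O(\|\psi_a\|)$. Hence $\bar r\ell'=O(\ell/(\eta M))=O(s^2/\eta)=o(s)$. Finally, $|\mu|=O(\Delta)$ and $\mathbb E|\hat\mu-\mu|=O((\eta M)^{-1/2})=o(s)$. These bounds prove (EC.8).

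*Step 4: the repair.* The information constraint in (6) is tight. If it were slack, moving a little weight to the null rule would lower the objective. The ratios $\tilde\Lambda_a$ lie between the two label likelihood ratios, so their logarithms are uniformly bounded. Therefore

$$\mathbb ES_0=L(t_h+G+O(\Delta)),\qquad\operatorname{Var}S_0=O(L).$$

By (EC.8) and $\sqrt L=o(M)$, we obtain $\mathbb E[T-S_0]_+=O(L\Delta)+o(M)$.

The increments $\xi_j=S_j-S_{j-1}$ are i.i.d. and bounded, with mean

$$J_h-\frac{\mathbb ES_0}{N}\ge J_h-\frac{t_h+G+O(\Delta)}{n_\star}.$$

By (1), this is at least a constant $2g>0$ when $\Delta_0$ is small and $L$ is large. Let $Y=\max_{0\le j\le N}(gj-\sum_{i\le j}\xi_i)$. Hoeffding's inequality shows that the expected positive part of the $j$th term decays exponentially in $j$. Thus $\mathbb EY=O(1)$.

The repair continues past $j$ only if $T>S_j\ge S_0+gj-Y$. So it reveals at most $1+([T-S_0]_++Y)/g$ labels, at expected cost $O(L\Delta)+o(M)$.

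Add this to (EC.7) and average over the scouting sample. By (EC.4), $L\,\mathbb E\Delta=o(M)$, which completes the proof. ∎

## EC.4. Additional Materials for Section 6

### EC.4.1. Proof of Theorem 4

*Part 1, lower bound.* Fix $0<z'<z<\Phi_h(f,\zeta)$. The pairs $(\nu,w)$ with $|w|\ge n_\star$ and $c\cdot(\nu+w)\le z$ form a compact set, and each of them strictly violates (7) for some $(j,f')$. By compactness, there are a finite set $F$ and $\epsilon>0$ such that each such pair has some $(j,f')\in F$ with

$$\nu\cdot\mathbf D(P\|P_{j,f'})\le\zeta-2\epsilon,\qquad w\cdot\mathbf D(P\|P_{1-h,f'})\le t_h-\epsilon.\tag{EC.9}$$

Apply Lemma 2 with $n=zL$ and $x=\epsilon L$, and write its plan as $L\nu$. With probability tending to one, $\hat\pi\in\mathcal F_f$ and none of the lemma's events for $(j,f')\in F$ occurs.

Suppose that, in addition, $C^{\rm pil}+\bar C(\hat\pi)\le z'L$. Let $w$ be the plan of $\hat\pi$ from Lemma 1. For large $L$, the pair $(\nu,w)$ lies in the compact set. The first inequality of (EC.9) then forces $\hat\pi\in\mathcal F_{f'}$, and the second contradicts property 3 of Lemma 1. Hence $C^{\rm pil}+\bar C(\hat\pi)>z'L$ with probability tending to one, which proves the bound.

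*Part 1, construction.* Observe $\lceil\sqrt L\rceil$ items completely and form $(\tilde h,\tilde f)$ as in Algorithm 1. Select the default policy if a cell is empty. Otherwise let $(\nu,w)$ attain $\Phi_{\tilde h}(\tilde f,\zeta)$, and put $\epsilon=L^{-1/8}$.

The pilot applies each rule $a$ to $n_a=\lceil L((1+\epsilon)\nu_a+\epsilon)\rceil$ new items. The main policy applies it to $n_a'=\lceil L((1+\epsilon)w_a+\epsilon)\rceil$ items and buys $N_0$ spare items.

Let $Y(Q)=\sum_an_aD_a(\hat P_a\|Q)$, where $\hat P_a$ is the empirical law of the cells revealed by rule $a$ in the pilot. Let $\chi=\prod_a(n_a+1)^{|\Omega|}$. Define $Y'(Q)$ and $\chi'$ in the same way for the main stage. If the items follow $Q$, the type bound gives $\mathbb P(Y(Q)\ge x)\le\chi e^{-x}$, and likewise for $Y'$.

*Retain* a channel $f'$ if $Y(P_{j,f'})<\zeta L+\log\chi$ for some $j$. Announce $H_{\tilde h}$ if

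$$Y'(P_{1-\tilde h,f'})\ge t_{\tilde h}L+\log(2\chi')\quad\text{for every retained }f'.$$

Otherwise label the whole pool and apply the threshold test. The true channel is retained with probability at least $1-\delta$. When it is retained, each of the two routes to a wrong announcement uses at most half of the error budget. So the procedure is $\delta$-calibrated.

*Part 1, cost.* The cost is surely $O(L)$, and $\log\chi$ and $\log\chi'$ are $O(\log L)$. Put $\Delta=L^{-1/5}=o(\epsilon)$. With probability tending to one, $\tilde h=h$, and $P$ and all the empirical laws are within relative error $\Delta$ of $\tilde P$ on the relevant cells.

Suppose $Q_1,Q_2$ are laws bounded below with $Q_2/Q_1=1+O(\Delta)$. Writing divergence as cross-entropy minus entropy gives

$$D(Q_2\|Q)\ge(1-O(\Delta))\,D(Q_1\|Q)-O(\Delta)\quad\text{uniformly in }Q.\tag{EC.10}$$

Hence, for large $L$, the inequality $\nu\cdot\mathbf D(\tilde P\|Q)\ge\zeta$ implies $Y(Q)\ge(1+\epsilon/2)\zeta L$. The analogous statement holds for $w$, $Y'$ and $t_h$. Every retained channel thus fails the first alternative of (7) for some $j$ and satisfies the second. So the threshold test is not invoked, and the expected cost is at most $L\,\Phi_h(\tilde f,\zeta)+o(L)$.

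By (EC.10) again, an optimal pair at $f$, scaled by $1+O(\Delta)$, is feasible at $\tilde f$. Hence $\Phi_h(\tilde f,\zeta)\le\Phi_h(f,\zeta)+O(\Delta)$.

*Part 2.* Let $\zeta_k\downarrow0$. By part 1 and Theorem 2, we can choose $L_k\ge k$ so large that $\zeta_kL_k\ge\log L_k$ and the following hold at $\delta_k=e^{-\zeta_kL_k}$:

- The procedure just constructed has expected cost at most $(\Phi_h(f,\zeta_k)+\zeta_k)L_k$.
- TARE has expected cost at least $(\Phi_h(f,\zeta_k)-\zeta_k)L_k$.

The sequence $(L_k,\delta_k)$ satisfies Assumption 3. Applying Theorem 1 to the first procedure and Theorem 3 to the second gives the expansion. Since $\Phi_h(f,\cdot)$ is nondecreasing, Proposition 2 gives the strict inequality for all $\zeta>0$.

*Part 3.* Let $(\nu,w)$ be feasible and $\zeta\ge t_h$. Taking $j=1-h$ in (7) shows that $(\nu+w)\cdot\mathbf D(P\|P_{1-h,f'})\ge t_h$ for every $f'$. Thus $(0,\nu+w)$ is feasible at the same cost. ∎
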